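\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\ind}{\mathrm{I}}
\newcommand{\att}{\mathrm{ATT}}

\title{Difference-in-Discontinuities with Sorting on Fixed Effects:\\ Identification and Minimax Rates under Affiliated Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the running variable of a difference-in-discontinuities design changes over time, existing theory restricts which units are found on each side of the cutoff. We show that positive dependence can replace these restrictions in a panel with additive unit fixed effects, strictly exogenous shocks and a known trend in the confounding effect. It suffices that consecutive running variables are affiliated, with marginal densities bounded below over the ranks near the cutoff. Sorting on the fixed effects is unrestricted, and units may move by any amount, including not at all. The proof rests on a new inequality: every affiliated pattern of movement retains a universal fraction of the information in a panel where ranks never change. For Lipschitz response functions, one estimator has error $O(n^{-1/3})$ uniformly over these designs. With two periods, and response and quantile functions of smoothness $s$, the minimax rate is $n^{-s/(2s+1)}+\min\{\delta,(n\delta)^{-1/2}\}$, where $\delta$ is the net share of units that cross the cutoff. A second comparison period and a bound on the growth of mobility extend the upper bound to unrestricted selection on treatment gains. Under an added rank-crossing condition, identification extends to outcomes that are monotone in a scalar unobservable with a stable distribution.
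\end{abstract}

\section{Introduction}

A regression discontinuity (RD) design cannot separate two treatments that switch on at the same cutoff. The difference-in-discontinuities (diff-in-disc) design of \citet{grembi2016fiscal} separates them with a comparison period in which only the confounding treatment switches. If the running variable is fixed, the same units are at the cutoff in both periods, and their permanent differences cancel as well. If it moves, they need not cancel. \citet{leventer2024} derive the resulting composition effects and give conditions that remove them. Both of their routes to identification require continuous side shares: the share of units above the cutoff in one period must not jump at the cutoff of the other period.

Their application shows what is at stake. The units are Italian municipalities, and both fiscal rules and mayors' salaries change at 5,000 residents. Between two censuses, 102 of 1,122 municipalities cross this threshold upward and 35 cross it downward. Leventer and Nevo find evidence against continuous side shares and conclude that the estimates may be biased. They also show that discarding the switchers distorts the density at the cutoff. Sorting around population thresholds is well documented \citep{eggers2018}. This leaves the question of what a panel can deliver when the composition at the cutoff is unrestricted.

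A natural response is to difference out unit fixed effects. But the change in a mover's outcome mixes the passage of time with the effect of having moved. Standard nonparametric arguments separate the two by assuming that the joint density of the running variables is bounded below. This assumption fails when the running variable is fixed, and it degenerates when the running variable is very persistent, as population is, or when sorting keeps units from crossing the cutoff.

In this paper we show that the separation is unnecessary. Suppose consecutive running variables are affiliated, so that a higher value today makes higher values tomorrow more likely in the likelihood-ratio sense. We prove that the movers then carry at least a fixed fraction of the information in a panel where every unit keeps its rank (Theorem~\ref{thm:ineq}). The fraction is an absolute constant. In a fixed-effects model with strictly exogenous shocks, a known confounding trend and marginal densities bounded below, this identifies the treatment effect for any number of periods. Side shares and densities may jump, and the composition at the cutoff may change freely.

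For estimation, we use weights that balance worst-case bias against variance, given bounds on smoothness and noise. The procedure is not told how units move. Its error is $O(n^{-1/3})$ uniformly over the class when the response functions are Lipschitz (Theorem~\ref{thm:upper}). With two periods, and response and quantile functions of smoothness $s$, its rate is
\[
n^{-s/(2s+1)}+\min\{\delta,(n\delta)^{-1/2}\},
\]
and no estimator does better (Theorem~\ref{thm:lower}). Here $\delta$ is the \emph{net} share of units that cross the cutoff, about six percent in the example. The gross number of switchers plays no role. The usual RD rate survives when the net flow is very small or large, and for $s>1$ it is lost in between.

These results exchange restrictions on composition for restrictions on outcomes, and we relax the latter in two directions. With a second comparison period, gains from treatment may depend arbitrarily on a unit's path, provided that rank mobility grows by at most a bounded factor at the reform (Theorem~\ref{thm:gains}). Additivity can be replaced by a changes-in-changes structure, in which both treatments have heterogeneous effects. There we prove identification under a rank-crossing condition, but no rate (Proposition~\ref{prop:cic}).

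The paper contributes to the literature on invalid RD designs. Fixed effects and first differences were used in RD applications by \citet{lemieux2008} and \citet{pettersson2012}, and \citet{picchetti2024} give the theory for a fixed running variable. Under sorting, \citet{gerard2020} obtain bounds, and \citet{singh2025} obtain point identification from placebo variables and a completeness condition. Our contribution is a guarantee for differencing that is uniform over fixed, slowly moving and freely moving running variables, together with its exact cost.

We also contribute to nonparametric panel regression. With a fixed, well-behaved joint density, estimation of additive and fixed-effects models is classical \citep{stone1985,henderson2008}. \citet{jochmans2019} bound the precision of fixed-effects estimates by the connectivity of the mobility network. In our class that network can be almost or entirely disconnected. The estimator follows \citet{donoho1994}, \citet{armstrong2018} and \citet{imbens2019}, and we bound its risk by comparison with population weights, as in \citet{hirshberg2021}.

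Finally, the inequality is related to work on total positivity \citep{karlin1968,milgrom1982}. For increasing functions it holds with constant one for every joint law, by rearrangement \citep{cambanis1976}. The comparison inequalities of \citet{fill2013} also concern monotone functions. Identification requires arbitrary functions, since it involves the difference between two candidate models, and we know of no earlier result for that case. The proof uses the path-comparison method of \citet{diaconis1993}. The work lies in constructing the paths.

Section~\ref{sec:setup} presents the model, Section~\ref{sec:id} identification, and Section~\ref{sec:est} estimation and inference. Section~\ref{sec:het} treats heterogeneous effects, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:id} proves the identification results and Appendix~\ref{app:est} the estimation results.

\section{Setup and the composition problem}\label{sec:setup}

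\subsection{Setup}

We observe $n$ independent and identically distributed units in periods $t=1,\dots,T$. Unit $i$ has running variables $\mathbf R_i=(R_{i,1},\dots,R_{i,T})\in[-1,1]^T$, with law $\PP$, and the cutoff is zero. The confounding treatment is $V_{i,t}=\ind\{R_{i,t}\ge0\}$. The treatment of interest is $W_{i,t}=V_{i,t}\ind\{t\in\mathcal T_{\mathrm{RD}}\}$, where $\mathcal T_{\mathrm{RD}}$ is the set of RD periods. The other periods are comparison periods. Potential outcomes are
\begin{equation}\label{eq:model}
Y_{i,t}(w,v)=a_i+g_{t,v}(R_{i,t})+w\,\tau_{i,t}+\varepsilon_{i,t},
\end{equation}
and we observe $Y_{i,t}=Y_{i,t}(W_{i,t},V_{i,t})$. The joint distribution of $a_i$ and $\mathbf R_i$ is unrestricted.

The confounding effect at the cutoff is $\alpha_t=g_{t,1}(0+)-g_{t,0}(0-)$. With $\tau_t(r)=\E[\tau_{i,t}\mid R_{i,t}=r]$, the local average effect on the treated is $\att(t)=\tau_t(0+)$. We assume these limits exist. Define the response function
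\[
m_t(r)=\begin{cases}g_{t,0}(r),&r<0,\\ g_{t,1}(r)+\tau_t(r)\,\ind\{t\in\mathcal T_{\mathrm{RD}}\},&r\ge0,\end{cases}
\]
and the error $e_{i,t}=Y_{i,t}-a_i-m_t(R_{i,t})$.

For an integer $s\ge1$, a function on an interval belongs to $\mathcal H_s(M)$ if its derivatives of orders $0,\dots,s-1$ are bounded by $M$ and are $M$-Lipschitz. Let $\mathcal M$ be the set of $m=(m_1,\dots,m_T)$ whose components belong to $\mathcal H_s(M)$ on $[-1,0)$ and on $[0,1]$.

\begin{assumption}[Smoothness and known trend]\label{ass:trend}
We have $m\in\mathcal M$. There are known weights $\omega_1,\dots,\omega_T$ with $\sum_t\omega_t=0$ and $\sum_t\omega_t\alpha_t=0$.
\end{assumption}

\noindent The target is
\begin{equation}\label{eq:theta}
\theta=\sum_{t\in\mathcal T_{\mathrm{RD}}}\omega_t\att(t)=\sum_{t=1}^T\omega_t\{m_t(0+)-m_t(0-)\}=:\theta(m).
\end{equation}
With two periods and constant confounding, $\omega=(-1,1)$ and $\theta=\att(2)$. The weights of \citet{leventer2024} for linear trends and for averages over RD periods are also covered.

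Write $\Delta$ for the change from $t-1$ to $t$. In particular, $\Delta m_t(\mathbf R_i)=m_t(R_{i,t})-m_{t-1}(R_{i,t-1})$.

\begin{assumption}[Strict exogeneity]\label{ass:exog}
Given $\mathbf R_i$, the vector $(\Delta e_{i,2},\dots,\Delta e_{i,T})$ has mean zero and a covariance matrix with eigenvalues at most $\sigma^2$, where $\sigma>0$.
\end{assumption}

\noindent Units may sort on $a_i$, differently in every period, and either treatment may affect later running variables. The model excludes carry-over effects on outcomes and selection on transitory shocks. It also requires that, given the current running variable, the rest of the path not predict the effect of either treatment. Section~\ref{sec:het} relaxes this last requirement.

\subsection{The problem: movement without overlap}

The discontinuity in $\E[Y_{i,t}\mid R_{i,t}=r]$ includes the jump in $\E[a_i\mid R_{i,t}=r]$. That jump can differ arbitrarily across periods, so the conventional diff-in-disc can have any bias. Differencing within units removes it:
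\begin{equation}\label{eq:diff}
\E[\Delta Y_{i,t}\mid\mathbf R_i]=m_t(R_{i,t})-m_{t-1}(R_{i,t-1}).
\end{equation}
Whether \eqref{eq:diff} determines $\theta$ depends on how units move. Suppose $T=2$, $R_{i,1}$ is uniform on $[-1,1]$ and $R_{i,2}=-R_{i,1}$. Add $\ind\{r<0\}$ to $m_1$, add $\ind\{r\ge0\}$ to $m_2$, and subtract $\ind\{R_{i,1}<0\}$ from $a_i$. The data are unchanged, and $\theta$ rises by two. Some condition on mobility is therefore needed. It should not require the individual jumps in \eqref{eq:theta} to be identified, since they are not identified even when the running variable is fixed.

\section{Identification with affiliated running variables}\label{sec:id}

\subsection{Affiliation}

A pair of random variables with law $\nu$ is \emph{affiliated}, or totally positive of order two, if
\begin{equation}\label{eq:tp2}
\nu(A\times B')\,\nu(A'\times B)\le\nu(A\times B)\,\nu(A'\times B')
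\end{equation}
for all Borel sets with $A<A'$ and $B<B'$ elementwise \citep[Definition~15]{dumbgen2023}. No joint density is required.

\begin{assumption}[Affiliated mobility]\label{ass:aff}
For some $L\ge1$ there is a probability law $\PP^*\le L\PP$ with the following properties.
\begin{enumerate}
\item[(a)] Under $\PP^*$, each pair $(R_{i,t-1},R_{i,t})$ is affiliated.
\item[(b)] Under $\PP^*$, $R_{i,t}$ has a continuous distribution function $F_t$, with quantile function $Q_t$. With $p_t=F_t(0)$, the interval $\mathcal U=[\min_tp_t-1/L,\ \max_tp_t+1/L]$ lies in $(0,1)$. On $\mathcal U$, each $Q_t$ is continuous and belongs to $\mathcal H_s(L)$ on each side of $p_t$.
\end{enumerate}
\end{assumption}

\noindent The leading case is $\PP^*=\PP$. In general, a fraction $1/L$ of the units follow $\PP^*$ and the others may move in any way. The researcher need not know which are which. For $s=1$, the condition on $Q_t$ holds if the marginal density is at least $1/L$ over the ranks in $\mathcal U$. For every $s$, the densities may jump at the cutoff.

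Part (a) holds for a fixed running variable and for deterministic growth. It holds for a random walk with log-concave steps of any size, and after any increasing transformation of each coordinate. Affiliation also survives reweighting by a function of either coordinate, and any uniform down-weighting of the switchers. The side shares can therefore jump by as much as one.

\subsection{Identification}

The next result compares an affiliated panel with one in which each unit keeps its rank.

\begin{theorem}\label{thm:ineq}
Let $(X,X')$ be affiliated, with continuous marginal distribution functions and quantile functions $Q$ and $Q'$. For all Borel $f$ and $g$ such that $f(X)$ and $g(X')$ are square integrable,
\[
\int_0^1\bigl\{f(Q(u))-g(Q'(u))\bigr\}^2\,du\le350\,\E\bigl[\{f(X)-g(X')\}^2\bigr].
\]
\end{theorem}

\noindent For intuition, suppose one unit moves from rank $x$ to $u$, a second from $x$ to $z$, and a third from $u$ to $z$. The first expected change in outcome, minus the second, plus the third, is the expected change for a unit that stayed at $u$. If $x$ and $z$ are on the same side of $u$, affiliation makes the second kind of unit common enough. The hard case is one-way traffic, in which units reach $u$ from below and leave it upward. We then use five units, one of which moves down past $u$. The proof shows that all ranks can be served at once without overusing any kind of move.

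Stochastic monotonicity would not suffice. Divide $(0,1)$ into $N$ equal cells. Let a unit move to a uniform point of the cell above or below with equal probability, remaining in an end cell if the step is impossible. If $f=-g=(-1)^j$ on cell $j$, the integral equals $4$ and the expectation equals $4/N$.

To apply the theorem, put $G_t=m_t\circ Q_t$ and $G=\sum_t\omega_tG_t$. On $\mathcal U$, the function $G_t$ is continuous except at $p_t$, where its jump equals that of $m_t$. So $\theta$ is the sum of the jumps of $G$ on $\mathcal U$. Because the weights sum to zero,
\begin{equation}\label{eq:abel}
G=\sum_{t=2}^T\Omega_t(G_t-G_{t-1}),\qquad \Omega_t=\sum_{j\ge t}\omega_j.
\end{equation}
Theorem~\ref{thm:ineq} and $\PP^*\le L\PP$ control each term:
\begin{equation}\label{eq:key}
\|G_t-G_{t-1}\|_{L^2(0,1)}\le19\sqrt L\,\|\Delta m_t\|_{L^2(\PP)}.
\end{equation}

\begin{corollary}\label{cor:id}
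In model \eqref{eq:model}, under Assumptions~\ref{ass:trend}--\ref{ass:aff}, $\theta$ is identified.
\end{corollary}

\section{Estimation and inference}\label{sec:est}

\subsection{The estimator and its rate}

For weights $\gamma=(\gamma_{i,t})_{i\le n,\,2\le t\le T}$, define the worst-case bias and the risk bound
\[
B(\gamma)=\sup_{m\in\mathcal M}\Bigl|\sum_{i,t}\gamma_{i,t}\Delta m_t(\mathbf R_i)-\theta(m)\Bigr|,\qquad S(\gamma)=B(\gamma)^2+\sigma^2\|\gamma\|^2,
\]
where $\|\gamma\|$ is the Euclidean norm. The function $S$ is strictly convex, and depends on the data only through the running variables. With $\widehat\gamma$ its minimizer and $\zeta\in(0,1)$, set
\[
\widehat\theta=\sum_{i,t}\widehat\gamma_{i,t}\Delta Y_{i,t},\qquad
\mathrm{CI}=\widehat\theta\pm\bigl\{B(\widehat\gamma)+\zeta^{-1/2}\sigma\|\widehat\gamma\|\bigr\}.
\]
The procedure uses $s$, $M$, $\sigma$ and $\omega$. It does not use $\PP$, $\PP^*$ or $L$.

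Order the ranks of the cutoff as $p_{(1)}\le\dots\le p_{(T)}$, let $\delta_j=p_{(j+1)}-p_{(j)}$, and put
\[
r_n=n^{-s/(2s+1)}+\max_{j<T}\min\{\delta_j,(n\delta_j)^{-1/2}\}.
\]
With two periods, $\delta_1$ is the absolute difference under $\PP^*$ between the shares of units that cross upward and downward. In all cases $r_n\le2n^{-1/3}$.

\begin{theorem}\label{thm:upper}
In model \eqref{eq:model}, under Assumptions~\ref{ass:trend} and~\ref{ass:exog}, $\mathrm{CI}$ covers $\theta$ with probability at least $1-\zeta$, for every $n$ and conditionally on the running variables. If Assumption~\ref{ass:aff} also holds, then
\[
\E[(\widehat\theta-\theta)^2]\le Cr_n^2,\qquad \E[\mathrm{length}(\mathrm{CI})]\le C\zeta^{-1/2}r_n,
\]
where $C$ depends only on $s,M,\sigma,L,T$ and $\omega$.
\end{theorem}

\noindent The bound holds along any sequence of designs that satisfy the assumptions with the same constants. This includes designs in which the typical move is comparable to the bandwidth, which lie between the two panel schemes of \citet{leventer2024}. Affiliation is needed only for precision. If it fails, the interval may be long, but it remains valid. With Gaussian errors, $\zeta^{-1/2}$ can be replaced by the normal critical value.

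\subsection{Optimality}

The least favorable design is one in which all units grow by the same amount.

\begin{theorem}\label{thm:lower}
Let $T$ be the only RD period, $\omega_T=1$ and $\delta\in[0,1/4]$. Let $R_{i,1}=\dots=R_{i,T-1}$ be uniform on $[-1/2,1/2]$, and let $R_{i,T}=R_{i,1}+\delta$. This law satisfies Assumption~\ref{ass:aff} with $\PP^*=\PP$ for every $L\ge8$, and
\[
r_n=n^{-s/(2s+1)}+\min\{\delta,(n\delta)^{-1/2}\}.
\]
Over the models with this law that satisfy \eqref{eq:model} and Assumptions~\ref{ass:trend} and~\ref{ass:exog}, every estimator has worst-case root mean squared error at least $c\,r_n$. Every interval with coverage at least $0.8$ has worst-case expected length at least $c\,r_n$. The constant $c>0$ depends only on $s$, $M$ and $\sigma$.
\end{theorem}

\noindent For two periods and $L\ge8$, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the minimax rate over the designs in Assumption~\ref{ass:aff} with net flow $\delta\le1/4$. For $s=2$ it is as follows.
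\begin{center}
\begin{tabular}{lcccc}
\toprule
Net flow $\delta$ & below $n^{-2/5}$ & $n^{-2/5}$ to $n^{-1/3}$ & $n^{-1/3}$ to $n^{-1/5}$ & above $n^{-1/5}$\\
\midrule
Minimax rate & $n^{-2/5}$ & $\delta$ & $(n\delta)^{-1/2}$ & $n^{-2/5}$\\
\bottomrule
\end{tabular}
\end{center}
The loss in the middle comes from kinks. After growth by $\delta$, a change of slope at the cutoff looks like a treatment effect of order $\delta$. Only the $n\delta$ switchers can tell the two apart.

\section{Identification and estimation with heterogeneous effects}\label{sec:het}

\subsection{Selection on gains}

Units that work to reach the cutoff may gain more from treatment than units that were already there. One comparison period is then not enough. Suppose each unit's running variable is redrawn uniformly on its own side of the cutoff. Add $r$ to $g_{1,1}(r)$, subtract $R_{i,1}V_{i,1}$ from $a_i$, and add $R_{i,1}$ to $\tau_{i,2}$. The data and $\alpha_1$ are unchanged, while $\att(2)$ rises by $1/2$. Earlier moves can resolve this ambiguity. Let $U_{i,t}=F_t(R_{i,t})$.

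\begin{assumption}[Selection on gains]\label{ass:gains}
We have $T\ge3$, period $T$ is the only RD period, and $\omega_T=1$.
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:exog} holds for $(\Delta e_{i,2},\dots,\Delta e_{i,T-1})$. Given $R_{i,T}$ alone, $\Delta e_{i,T}$ has mean zero and variance at most $\sigma^2$.
\item[(b)] Assumption~\ref{ass:aff} holds with $\PP^*=\PP$, except that $(R_{i,T-1},R_{i,T})$ need not be affiliated.
\item[(c)] For every bounded Borel $\psi$,
\[
\E[\{\psi(U_{i,T})-\psi(U_{i,T-1})\}^2]\le L\,\E[\{\psi(U_{i,T-1})-\psi(U_{i,T-2})\}^2].
\]
\end{enumerate}
\end{assumption}

\noindent The mean restriction in (a) says nothing about $\tau_{i,T}$, because $\tau_{i,T}-\tau_T(R_{i,T})$ has mean zero given $R_{i,T}$ by definition. Part (c) holds if the copula of the last move is at most $L$ times that of the preceding move. It also holds for \emph{every} last move if the maximal correlation between $R_{i,T-2}$ and $R_{i,T-1}$ is at most $1-2/L$.

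\begin{theorem}\label{thm:gains}
In model \eqref{eq:model}, under Assumptions~\ref{ass:trend} and~\ref{ass:gains}, the split-sample estimator of Appendix~\ref{app:gains} has mean squared error at most $Cr_n^2$. Its interval has coverage at least $1-\zeta$ and expected length at most $C\zeta^{-1/2}r_n$. The constant depends only on $s,M,\sigma,L,T$ and $\omega$.
\end{theorem}

\noindent The estimator weights the last change in outcome by a function of $R_{i,T}$ alone, and uses the comparison periods to undo the effect of the last move. For $T\ge3$, the models in Theorem~\ref{thm:lower} satisfy Assumption~\ref{ass:gains}. The rate is therefore optimal when net flow occurs only at the reform.

\subsection{Nonseparable outcomes}

For a unit that first crosses the cutoff in the RD period, only the sum of the two treatment effects is observed. Heterogeneity in the confounding effect thus needs some structure. We use that of changes-in-changes \citep{athey2006}; see also \citet{ishihara2020} on nonseparable panels without stayers. Let period 1 be a comparison period and period 2 an RD period.

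\begin{assumption}[Local changes-in-changes]\label{ass:cic}
We have $Y_{i,t}(w,v)=\varphi_{t,w,v}(R_{i,t},Z_{i,t})$, where each $\varphi_{t,w,v}$ is continuous and is an increasing bijection of $\mathbb R$ in its second argument. Given $\mathbf R_i$, the variables $Z_{i,1}$ and $Z_{i,2}$ share a distribution function that is continuous and strictly increasing on $\mathbb R$. The map $\varphi_{2,0,v}(0,\cdot)\circ\varphi_{1,0,v}(0,\cdot)^{-1}$ does not depend on $v$.
\end{assumption}

\noindent The distribution of $Z_{i,t}$ may vary freely with the path, and both treatment effects may vary with $Z_{i,t}$. Both composition effects of \citet{leventer2024} can therefore be present. The target is $\Lambda=\varphi_{2,0,1}(0,\cdot)\circ\varphi_{2,1,1}(0,\cdot)^{-1}$. A treated unit at the cutoff with outcome $y$ has treatment effect $y-\Lambda(y)$.

\begin{proposition}\label{prop:cic}
Let Assumption~\ref{ass:cic} hold. Suppose $(R_{i,1},R_{i,2})$ is affiliated, with continuous marginal distribution functions $F_t$, continuous quantile functions $Q_t$, and $p_t=F_t(0)\in(0,1)$. Suppose also that $\Pr(U_{i,1}<u<U_{i,2})>0$ for every $u$ strictly between $p_1$ and $p_2$. Then $\Lambda$ is identified.
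\end{proposition}

\noindent The rank-crossing condition is vacuous when the net flow is zero.

\section{Conclusion}\label{sec:conc}

When units sort on fixed effects and move in an affiliated way, a diff-in-disc design does not need a stable or continuous composition at the cutoff. Under our smoothness and exogeneity conditions, the worst-case cost of movement in a two-period panel depends only on the net flow across the cutoff.

Several questions remain. We have not optimized the constant in Theorem~\ref{thm:ineq}. With net flows in several periods, we do not claim that $r_n$ is sharp. Rates for the nonseparable model, and running variables that respond to transitory outcome shocks, require further work.

\appendix

\section{Proofs}\label{app:id}

A nonnegative matrix $(q_{xy})$ is TP2 if $q_{xy'}q_{x'y}\le q_{xy}q_{x'y'}$ whenever $x\le x'$ and $y\le y'$. We read $q_{xy}$ as the mass that moves from $x$ to $y$. The first lemma says that rare long downward moves cannot balance frequent short upward moves. It plays the role that the inequality of \citet{grunbaum1960} plays for centered log-concave steps.

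\begin{lemma}\label{lem:balance}
Let $q$ be a square TP2 matrix whose $x$-th row and $x$-th column both sum to $\mu_x>0$. With $\xi_x=\mu_x^{-1}\sum_{y>x}q_{xy}$,
\[
\sum_x\mu_x\xi_x^2\le4\sum_x\sum_{y<x}q_{xy}.
\]
\end{lemma}

\begin{proof}
Let $\Phi_x(z)=\sum_{y\le z}q_{xy}$ and $\eta_x(z)=q_{xz}/\Phi_x(z)\in[0,1]$, with $0/0=0$. For $x<x'$, summing the TP2 inequality over $y\le z$ gives $q_{xz}\Phi_{x'}(z)\le q_{x'z}\Phi_x(z)$. Hence $\eta_x(z)\le\eta_{x'}(z)$ whenever $\Phi_{x'}(z)>0$.

Since row and column sums agree, the flows in the two directions across the cut below $z$ are equal:
\[
\sum_{x<z}\sum_{y\ge z}q_{xy}=\sum_{x\ge z}\Phi_x(z-1).
\]
Every row with a positive term on the right has a value of $\eta_x(z)$ at least as large as that of every row on the left. Therefore
\[
\sum_{x<z}\eta_x(z)\sum_{y\ge z}q_{xy}\le\sum_{x\ge z}\eta_x(z)\Phi_x(z-1)\le\Phi_z(z-1)+\sum_{x>z}q_{xz}.
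\]
Sum over $z$. The right side becomes $2\sum_x\sum_{y<x}q_{xy}$. As $\eta_x(z)\ge q_{xz}/\mu_x$, the left side becomes at least
\[
\sum_x\mu_x^{-1}\sum_{z>x}q_{xz}\sum_{y\ge z}q_{xy}\ge\tfrac12\sum_x\mu_x\xi_x^2.\qedhere
\]
\end{proof}

From here on, $\pi$ is an $N\times N$ doubly stochastic TP2 matrix. Let $\mathcal D_u=\{(x,y):y\le u\le x\}$ be the set of moves that pass weakly downward through $u$.

\begin{lemma}\label{lem:assign}
There are probability distributions $\rho_u$ on $\mathcal D_u$, $u=1,\dots,N$, with $\sum_u\rho_u(x,y)\le6\pi_{xy}$ for all $x,y$.
\end{lemma}

\begin{proof}
In a finite bipartite network, demands can be met if and only if each set of demand nodes has total demand at most the total supply adjacent to it \citep{gale1957}. Give each $u$ demand one and each move $(x,y)$ supply $6\pi_{xy}$. We must show that $|A|\le6\kappa$ for each index set $A$, where $\kappa$ is the $\pi$-mass of $\bigcup_{u\in A}\mathcal D_u$.

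Merge each maximal run of consecutive indices outside $A$ into one state, adding the corresponding rows and columns. The merged matrix is TP2 with equal row and column sums. Each $u\in A$ remains a state, with $\mu_u=1$. A downward move between distinct merged states lies in $\mathcal D_u$ for some $u\in A$. Lemma~\ref{lem:balance} thus gives $\sum_{u\in A}\xi_u^2\le4\kappa$. Also, $\sum_{u\in A}(1-\xi_u)=\sum_{u\in A}\sum_{y\le u}\pi_{uy}\le\kappa$. Summing $1\le\xi_u^2+2(1-\xi_u)$ over $A$ gives $|A|\le6\kappa$.
\end{proof}

Fix $f,g\in\mathbb R^N$, and let $d_{xy}=f_x-g_y$ and $\mathcal E=\sum_{x,y}\pi_{xy}d_{xy}^2$. Given an index set $A$ and probability distributions $\rho_u$ on $\mathcal D_u$, write $\|\phi\|_\rho^2=\sum_{u\in A}\sum_{x,y}\rho_u(x,y)\phi(u,x,y)^2$.

\begin{lemma}\label{lem:uncross}
Suppose $\sum_{u\in A}\rho_u(x,y)\le\ell\pi_{xy}$ for all $x,y$.
\begin{enumerate}
\item[(a)] If $\sum_{z\ge u}\pi_{uz}\ge1/2$ for all $u\in A$, then $\|f_u-f_x\|_\rho\le\sqrt2(1+\sqrt\ell)\sqrt{\mathcal E}$.
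\item[(b)] If $\sum_{z\le u}\pi_{zu}\ge1/2$ for all $u\in A$, then $\|g_u-g_y\|_\rho\le\sqrt2(1+\sqrt\ell)\sqrt{\mathcal E}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $f_u-f_x=d_{uz}-d_{xz}$ for every $z$,
\[
\|f_u-f_x\|_\rho^2\le2\sum_{u\in A}\sum_{x,y}\sum_{z\ge u}\rho_u(x,y)\,\pi_{uz}\,(d_{uz}-d_{xz})^2.
\]
Under the weights $\rho_u(x,y)\pi_{uz}$, a given pair $(u,z)$ has total weight at most $\pi_{uz}$. Now fix a pair $(x,z)$, and let $u^*$ maximize $\pi_{uz}$ over $u\le x$. Every contributing term has $y\le u\le\min\{x,z\}$. So the total weight of $(x,z)$ is at most
\[
\pi_{u^*z}\sum_{y\le z}\sum_{u\in A}\rho_u(x,y)\le\ell\sum_{y\le z}\pi_{u^*z}\pi_{xy}\le\ell\sum_{y\le z}\pi_{u^*y}\pi_{xz}\le\ell\pi_{xz},
\]
where the middle step is TP2. The triangle inequality gives (a). For (b), transpose $\pi$, reverse the order of the indices, and exchange $f$ and $g$. This preserves TP2, double stochasticity and the family of sets $\mathcal D_u$, and it turns (b) into (a).
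\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
We first show that $\sum_u(f_u-g_u)^2\le350\,\mathcal E$. Among the indices with $\sum_{z\ge u}\pi_{uz}\ge1/2$, let $A_1$ contain those with $\sum_{z\le u}\pi_{zu}\ge1/2$, and let $A_2$ contain the rest.

On $A_1$, use the distributions of Lemma~\ref{lem:assign} and write $f_u-g_u=(f_u-f_x)+d_{xy}+(g_y-g_u)$. Since $\|d_{xy}\|_\rho^2\le6\mathcal E$, both parts of Lemma~\ref{lem:uncross} give
\[
\sum_{u\in A_1}(f_u-g_u)^2\le\bigl\{2\sqrt2(1+\sqrt6)+\sqrt6\bigr\}^2\mathcal E\le150\,\mathcal E.
\]
On $A_2$ we have $\sum_{x\ge u}\pi_{xu}\ge1/2$. Let $\rho_u$ be proportional to $\pi_{xu}$ on the moves $(x,u)$ with $x\ge u$, so that $\ell=2$. Writing $f_u-g_u=(f_u-f_x)+d_{xu}$ and using part (a),
\[
\sum_{u\in A_2}(f_u-g_u)^2\le\bigl\{\sqrt2(1+\sqrt2)+\sqrt2\bigr\}^2\mathcal E\le25\,\mathcal E.
\]
Every remaining index has $\sum_{z\le u}\pi_{uz}\ge1/2$. Reversing the order of the indices shows that these contribute at most another $175\,\mathcal E$.

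For the general case, apply the marginal distribution functions to $X$ and $X'$. This preserves \eqref{eq:tp2}, so we may assume that the law $\nu$ has uniform marginals. If $I_1,\dots,I_N$ divide $(0,1)$ into equal intervals, then $\pi_{xy}=N\nu(I_x\times I_y)$ is doubly stochastic and TP2. The theorem thus holds when $f$ and $g$ are constant on these intervals. Such pairs, as $N$ varies, are dense in $L^2(0,1)\times L^2(0,1)$. Both sides are continuous on that space because the marginals are uniform.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:id}]
Let $m$ be the difference between the response functions of two models that generate the same data. By \eqref{eq:diff}, $\Delta m_t=0$ almost surely for all $t$. By \eqref{eq:abel} and \eqref{eq:key}, $G=0$ almost everywhere. All its jumps then vanish, so $\theta(m)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cic}]
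Let $\varphi_t^r$ be the map $\varphi_{t,w,v}(r,\cdot)$ at the treatments assigned to $r$ in period $t$. Put $\Gamma_\pm=\varphi_2^{0\pm}\circ(\varphi_1^{0\pm})^{-1}$. Assumption~\ref{ass:cic} gives $\Lambda=\Gamma_-\circ\Gamma_+^{-1}$, so it suffices to identify $\Gamma_\pm$.

Given $\mathbf R_i=(r_1,r_2)$, the quantile-to-quantile map from $Y_{i,1}$ to $Y_{i,2}$ is $\varphi_2^{r_2}\circ(\varphi_1^{r_1})^{-1}$. Let $\widetilde\varphi$ be another model that generates the same data, and put $\psi_t^r=(\widetilde\varphi_t^r)^{-1}\circ\varphi_t^r$. Then $\psi_1^{R_{i,1}}=\psi_2^{R_{i,2}}$ almost surely. The two models have the same $\Gamma_\pm$ if $\psi_1^{0\pm}=\psi_2^{0\pm}$, which we now show.

Fix $z\in\mathbb R$ and let $H_t(u)=\psi_t^{Q_t(u)}(z)$. This function is bounded, and it is continuous on $[0,1]$ apart from a possible jump at $p_t$. Theorem~\ref{thm:ineq} gives $H_1=H_2$ almost everywhere. If $p_1=p_2$, one-sided limits at that point finish the proof. Otherwise neither function jumps, and both equal a continuous $H$. It remains to show that $H(p_1)=H(p_2)$.

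Let $\Sigma$ be the support of $(U_{i,1},U_{i,2})$. Then $H(x)=H(y)$ for $(x,y)\in\Sigma$. Applying \eqref{eq:tp2} to small neighborhoods shows that $\Sigma$ is closed under coordinatewise minima and maxima. Take $u$ strictly between $p_1$ and $p_2$. The upward flow across $u$ is positive, and it equals the downward flow. So $\Sigma$ contains points $(x,y)$ and $(x',y')$ with $x<u<y$ and $y'<u<x'$.

For $b$ close to $u$, choose $(b,b')\in\Sigma$. If $b'<y$, its maximum with $(x,y)$ is $(b,y)$. Otherwise its minimum with $(x',y')$ is $(b,y')$. Thus $H(b)\in\{H(y),H(y')\}$ for all $b$ near $u$, and by continuity $H$ is constant near $u$. It follows that $H$ is constant between $p_1$ and $p_2$.
\end{proof}

\section{Estimation and inference}\label{app:est}

In this appendix, $C$ denotes constants that depend only on $s,M,\sigma,L,T$ and $\omega$. Norms of functions are $L^2$ norms unless marked otherwise. Suprema over $\mathcal M$ can be taken over a countable uniformly dense subset, so they are measurable.

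\subsection{Weights on ranks}

Divide $[1/3,2/3]$ into $s$ equal intervals. A polynomial of degree less than $s$ with zero integral over each of them has $s$ roots, and so vanishes. Hence there is a function $k$, constant on each of these intervals and zero elsewhere, with $\int kf=f(0)$ for all such polynomials $f$. Put $k^\pm_{u,b}(x)=b^{-1}k(\pm(x-u)/b)$ and $h=n^{-1/(2s+1)}$. For $\mathbf q=(q_1\le\dots\le q_T)$, let $b_j=\min\{h,q_{j+1}-q_j\}$ and
\begin{equation}\label{eq:K}
K_{\mathbf q}=k^+_{q_T,h}-k^-_{q_1,h}+\sum_{j:\ q_{j+1}-q_j>n^{-1/3}}\bigl(k^+_{q_j,b_j}-k^-_{q_{j+1},b_j}\bigr).
\end{equation}
Every bandwidth in \eqref{eq:K} lies in $[n^{-1/3},1]$. For $K\in L^2(0,1)$, define $\beta(K)=\sup_{m\in\mathcal M}|\theta(m)-\int KG|$.

\begin{lemma}\label{lem:kernel}
Let Assumption~\ref{ass:aff}(b) hold. Suppose $h\le1/L$ and $\epsilon:=\max_j|q_j-p_{(j)}|\le n^{-1/3}/12$.
\begin{enumerate}
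\item[(a)] The support of each kernel in \eqref{eq:K}, enlarged by $n^{-1/3}/12$, lies in one component of $\mathcal U\setminus\{p_1,\dots,p_T\}$. On each component, $G\in\mathcal H_s(C)$ for all $m\in\mathcal M$.
\item[(b)] Each bandwidth $b$ in \eqref{eq:K} satisfies $(nb)^{-1}\le Cr_n^2$. Hence $\|K_{\mathbf q}\|^2\le Cnr_n^2$.
\item[(c)] $\beta(K_{\mathbf q})\le C(r_n+\epsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A kernel with bandwidth $b$ is supported on an interval at distance at least $b/3$ from every $q_j$, and within $2b/3$ of its anchor point. Since $\epsilon\le b/12$, the first claim in (a) follows. The second follows from the chain rule.

The gap $q_{j+1}-q_j$ differs from $\delta_j$ by at most $n^{-1/3}/6$. If it is omitted from \eqref{eq:K}, then $\delta_j\le\frac76n^{-1/3}$, so $\delta_j\le Cr_n$. If it is included, then $\delta_j\ge\frac56n^{-1/3}$ and $q_{j+1}-q_j\ge\frac67\delta_j$, so $\{n(q_{j+1}-q_j)\}^{-1}\le Cr_n^2$. Together with $(nh)^{-1}=h^{2s}\le r_n^2$, this proves (b).

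Since $\theta(m)$ is the sum of the jumps of $G$,
\[
\theta(m)=G(p_{(T)}+)-G(p_{(1)}-)+\sum_{j:\ \delta_j>0}\bigl\{G(p_{(j)}+)-G(p_{(j+1)}-)\bigr\}.
\]
An omitted gap contributes at most $C\delta_j\le Cr_n$, because $G$ is Lipschitz inside it. Each remaining limit is matched by one kernel in \eqref{eq:K}. On the support of that kernel, $G$ is within $Ch^s$ of its one-sided Taylor polynomial of degree $s-1$ at the relevant $p_{(j)}$. The kernel evaluates this polynomial at $q_j$, where its value is within $C\epsilon$ of the limit. This proves (c).
\end{proof}

\subsection{From population weights to sample weights}

\begin{lemma}\label{lem:sample}
Let $K\in L^2(0,1)$. Suppose $\lambda_2,\dots,\lambda_T\in L^2(\PP)$ satisfy $\|\lambda_t\|\le C\|K\|$ and $\sum_t\E[\lambda_t\Delta m_t]=\int KG$ for all $m\in\mathcal M$. Then the weights $\gamma_{i,t}=\lambda_t(\mathbf R_i)/n$ satisfy
\[
\E[S(\gamma)]\le C\{\beta(K)^2+\|K\|^2/n\}.
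\]
\end{lemma}

\begin{proof}
Clearly $\E\|\gamma\|^2\le C\|K\|^2/n$. With $\PP_n$ the empirical law of the paths,
\[
B(\gamma)\le\beta(K)+\sum_t\sup_{m\in\mathcal M}\bigl|(\PP_n-\PP)[\lambda_t\Delta m_t]\bigr|.
\]
Fix $t$ and $j\in\{t-1,t\}$, and let $\nu(z)=(\PP_n-\PP)[\lambda_t\ind\{R_j\ge z\}]$. Then $\E[\nu(z)^2]\le\|\lambda_t\|^2/n$. For $r\ge0$ we have $m_j(r)=m_j(0)+\int_0^1m_j'(z)\ind\{r\ge z\}\,dz$, so
\[
\sup_{m\in\mathcal M}\bigl|(\PP_n-\PP)[\lambda_t\,m_j(R_j)\ind\{R_j\ge0\}]\bigr|\le M|\nu(0)|+M\int_0^1|\nu(z)|\,dz.
\]
By Minkowski's inequality, the right side has root mean square at most $2M\|\lambda_t\|/\sqrt n$. The same bound holds below the cutoff. Summing over the two sides, $j$ and $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Given the running variables, $\widehat\theta$ has absolute bias at most $B(\widehat\gamma)$ and variance at most $\sigma^2\|\widehat\gamma\|^2$. Chebyshev's inequality gives the coverage. The mean squared error is at most $\E[S(\widehat\gamma)]$, and the length is at most $4\zeta^{-1/2}S(\widehat\gamma)^{1/2}$. So it suffices to exhibit weights with $\E[S(\gamma)]\le Cr_n^2$.

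If $h>1/L$, then $n$ is bounded and $\gamma=0$ will do. Otherwise let $K=K_{\mathbf q}$ with $q_j=p_{(j)}$. Inequality \eqref{eq:key} holds for all bounded Borel $m_{t-1}$ and $m_t$. It shows that
\[
\Delta m_t\longmapsto\Omega_t\int K(G_t-G_{t-1})
\]
is a well-defined linear functional on a subspace of $L^2(\PP)$, with norm at most $19\sqrt L\,|\Omega_t|\,\|K\|$. Let $\lambda_t$ be its Riesz representer in the closure of that subspace. By \eqref{eq:abel}, these functions satisfy the conditions of Lemma~\ref{lem:sample}. Lemma~\ref{lem:kernel} with $\epsilon=0$ completes the proof.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Ranks are constant, so consecutive running variables are affiliated. Also $Q_t(u)=u-p_t$, with $p_t=1/2$ for $t<T$ and $p_T=1/2-\delta$. This verifies Assumption~\ref{ass:aff}.

We use models in which $m_1=\dots=m_{T-1}$ is continuous, $\tau_{i,T}$ equals the jump of $m_T$, and $a_i=-m_1(R_{i,1})$. Take $\varepsilon_{i,t}=0$ for $t<T$, and let $\varepsilon_{i,T}\sim N(0,\sigma^2)$ be independent of $\mathbf R_i$. Then every $\alpha_t$ is zero, $Y_{i,t}=0$ for $t<T$, and $Y_{i,T}=\Delta m_T(\mathbf R_i)+\varepsilon_{i,T}$. Let $c_0=\min\{M/s!,\sigma\}$. We compare $m=0$ with two alternatives in $\mathcal M$.

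In the first, $m_1=0$ and $m_T(r)=c_0(h-r)_+^s\ind\{r\ge0\}$. Then $\theta=c_0n^{-s/(2s+1)}$ and $\|\Delta m_T\|^2\le c_0^2h^{2s+1}\le\sigma^2/n$.

In the second, needed only if $\delta>0$, put $c_1=c_0\min\{1,(n\delta^3)^{-1/2}\}$ and
\[
m_1(r)=c_1r_+,\qquad m_T(r)=c_1(r-\delta)\ind\{r\ge0\}.
\]
Then $|\theta|=c_0\min\{\delta,(n\delta)^{-1/2}\}$. Also $\Delta m_T=c_1R_{i,1}\ind\{-\delta\le R_{i,1}<0\}$, so $\|\Delta m_T\|^2\le c_1^2\delta^3\le\sigma^2/n$.

In each case, the Kullback--Leibler divergence between the two laws of the sample is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Any estimator therefore errs by at least $|\theta|/2$ with probability at least $1/4$ under one of the two laws. An interval with coverage $0.8$ contains both $0$ and $\theta$ with probability at least $0.1$ under $m=0$. Taking the alternative with the larger $|\theta|$ proves both claims.
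\end{proof}

\subsection{Selection on gains}\label{app:gains}

\paragraph{The estimator.} Split the units into three equal parts. To lighten notation, let each part have $n$ units, which changes $r_n$ by at most a constant factor.
\begin{enumerate}
\item In the first part, compute the share of units below the cutoff in each period. Let $\mathbf q$ be these shares in increasing order. Write \eqref{eq:K} as $K_{\mathbf q}=\sum_l\kappa_l\ind_{(x_l,y_l]}$, with $s$ intervals for each kernel.
\item In the second part, let $\widehat Q(u)$ be the $\lceil nu\rceil$-th smallest value of $R_{i,T}$. Put $\lambda_T(r)=\sum_l\kappa_l\ind\{\widehat Q(x_l)<r\le\widehat Q(y_l)\}$. If some endpoint is outside $(0,1)$, put $\lambda_T=0$.
\item In the third part, fix $\gamma_{i,T}=\lambda_T(R_{i,T})/n$, and minimize $S(\gamma)$ over the other weights. Call the result $\widetilde\gamma$.
\end{enumerate}
The estimator is $\widetilde\theta=\sum_{i,t}\widetilde\gamma_{i,t}\Delta Y_{i,t}$, and the interval is $\widetilde\theta\pm\{B(\widetilde\gamma)+2\zeta^{-1/2}\sigma\|\widetilde\gamma\|\}$.

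\begin{proof}[Proof of Theorem~\ref{thm:gains}]
\emph{Step 1: reduction to $S$.} The error $\widetilde\theta-\theta$ is the sum of a term bounded by $B(\widetilde\gamma)$ and the two noise terms
\[
\sum_i\sum_{t<T}\widetilde\gamma_{i,t}\Delta e_{i,t},\qquad\sum_i\widetilde\gamma_{i,T}\Delta e_{i,T}.
\]
The first is centered given all running variables. The second is centered given the first two parts of the sample and the values of $R_{i,T}$ in the third. Each has conditional variance at most $\sigma^2$ times the squared norm of its weights. Chebyshev's inequality at level $\zeta/2$ for each term gives the coverage, and the mean squared error is at most $3\E[S(\widetilde\gamma)]$. It remains to show that $\E[S(\widetilde\gamma)]\le Cr_n^2$.

We always have $\|\lambda_T\|_\infty\le Cn^{1/3}$. Setting the other weights to zero shows that $S(\widetilde\gamma)\le Cn^{2/3}$, so we may assume $h\le1/L$. Write $\widetilde u=F_T(\widehat Q(u))$, which is a uniform order statistic. Let $\mathcal G$ be the event that $\epsilon=\max_j|q_j-p_{(j)}|$ and $\sup_u|\widetilde u-u|$ are both at most $n^{-1/3}/12$. The Hoeffding and Dvoretzky--Kiefer--Wolfowitz inequalities give $\Pr(\mathcal G^c)\le C\exp(-n^{1/3}/C)$. The contribution of $\mathcal G^c$ is therefore at most $Cr_n^2$.

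\emph{Step 2: the estimated kernel.} On $\mathcal G$, put $\widetilde K=\lambda_T\circ Q_T=\sum_l\kappa_l\ind_{(\widetilde x_l,\widetilde y_l]}$. Consider an interval $(x,y]$ of a kernel with bandwidth $b$. Its coefficient is at most $C/b$ in absolute value. By Lemma~\ref{lem:kernel}(a), $G$ is bounded and varies by at most $Cb$ on the enlarged support. Hence, uniformly in $m\in\mathcal M$,
\[
\Bigl|\int_{\widetilde x}^{\widetilde y}G-\int_x^yG\Bigr|\le C\bigl\{|(\widetilde y-\widetilde x)-(y-x)|+b|\widetilde x-x|+b|\widetilde y-y|\bigr\}.
\]
A sum of $j$ consecutive uniform spacings has mean $j/(n+1)$ and variance at most $j/n^2$. So, given the first part of the sample, the right side has second moment at most $Cb/n$. Lemma~\ref{lem:kernel}(b) and (c), with $\E[\epsilon^2]\le C/n$, now give $\E[\beta(\widetilde K)^2\ind_{\mathcal G}]\le Cr_n^2$. On $\mathcal G$ we also have $\widetilde y-\widetilde x\le b$, so $\|\widetilde K\|^2\le Cnr_n^2$.

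\emph{Step 3: undoing the last move.} Condition on the first two parts of the sample, with $\mathcal G$ holding. Since $\Omega_T=1$ and $U_T$ is uniform,
\begin{equation}\label{eq:last}
\int\widetilde K(G_T-G_{T-1})=\E[\lambda_T(R_T)\Delta m_T]+\E\bigl[\widetilde K(U_T)\{G_{T-1}(U_{T-1})-G_{T-1}(U_T)\}\bigr].
\end{equation}
By Assumption~\ref{ass:gains}(c), the last term is at most $\sqrt L\,\|\widetilde K\|\,\|G_{T-1}(U_{T-1})-G_{T-1}(U_{T-2})\|$ in absolute value. Moreover,
\[
G_{T-1}(U_{T-1})-G_{T-1}(U_{T-2})=\Delta m_{T-1}-(G_{T-1}-G_{T-2})(U_{T-2}),
\]
and by Theorem~\ref{thm:ineq} this has norm at most $20\|\Delta m_{T-1}\|$. The last term of \eqref{eq:last} is thus a bounded linear functional of $\Delta m_{T-1}$. It equals $\E[\lambda'\Delta m_{T-1}]$ for some $\lambda'$ with $\|\lambda'\|\le20\sqrt L\,\|\widetilde K\|$.

For $t<T$, take the representers $\lambda_t$ from the proof of Theorem~\ref{thm:upper}, with $\widetilde K$ in place of $K$, and add $\lambda'$ to $\lambda_{T-1}$. Together with $\lambda_T$, whose norm is $\|\widetilde K\|$, they satisfy the conditions of Lemma~\ref{lem:sample}. The resulting weights are feasible in the minimization that defines $\widetilde\gamma$. Step 2 therefore gives $\E[S(\widetilde\gamma)\ind_{\mathcal G}]\le Cr_n^2$.
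\end{proof}

\end{document}
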